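# COMMUNICATION COMPLEXITY OF JOINT STRUCTURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two graphical models on $p$ nodes have the same edges inside a known cluster, and their samples are stored at two different sites. This paper asks how many bits the sites must exchange to recover the shared edges from fewer samples than either needs alone. The models are ferromagnetic Ising models with coupling $\lambda$, or Gaussian models with normalized edge strengths at least $\lambda$. It is assumed that the maximum degree $d$ satisfies $d\lambda\to0$, that the cluster holds a fixed fraction of the nodes, and that at most $p^{1+o(1)}$ edges are shared. The sample complexity under a budget of $p^c$ bits is determined with its leading constant, except when the budget has the same exponent as the size of the data. The results cover exact and approximate recovery, and both interactive and one-way protocols. For instance, when $c<1$, exact interactive recovery of $p^{1+o(1)}$ shared edges takes

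$$(2+o(1))\Big(\sqrt{2-c}+\sqrt{\max\{1-c,\,1/2\}}\Big)^2\,\frac{\log p}{\lambda^2}$$

samples per site.

***Index Terms*—** Communication complexity, graphical models, joint model selection, sharp thresholds.

## 1. INTRODUCTION

When two populations are described by graphical models with a common part, samples from one are informative about the other. Sihag and Tajer [1] model this by two graphs that agree inside a known cluster. They derive necessary conditions for joint recovery and measure the benefit by the number of samples saved. Their decoder sees both data sets. Different populations, however, are often observed at different places, and the saving must then be paid for in communication. We ask what the exchange rate between bits and samples is.

We answer this question for recovery of the shared edges in the weak-coupling regime $d\lambda\to0$. Consider exact recovery of about $p$ shared edges. A budget of $p^c$ bits saves a constant fraction of the samples for every $c>0$, although for $c<1$ it cannot even describe the graph. Up to $c=1/2$, the other site is as useful, to first order, as an oracle that knows the graph. Beyond that point, the cost is that of *finding* the edges that look weak at both sites. At the sample size where pooling first succeeds, each site alone already makes fewer than $p^{0.69}$ errors, yet removing those errors takes about $p$ bits.

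### 1.1. Related Work

Necessary sample sizes for one graph are given in [2, 3] for Ising models and in [4] for Gaussian models. Gaussian recovery without a condition number bound is achieved in [5]. These works and [1] place no limit on communication. Our constants for no communication and for unlimited communication are those of variable selection in the Gaussian sequence model [6]. The contribution here is the curve between them.

Braverman et al. [7] prove communication lower bounds for sparse means with independent coordinates. Dagan and Shamir [8] prove a nearly quadratic bound for finding one correlated pair, and note that sending the data caps any such bound at about $p/\lambda^2$. Their bound needs polynomially many samples per machine and $n\lambda^2=O(1/\log p)$. It therefore does not reach our regime, where $n\lambda^2\asymp\log p$ and $n$ may be nearly logarithmic. Amiraz, Krauthgamer and Nadler [9] give sublinear protocols for sparse normal means with many machines and a fusion center, and leave their optimality open. The papers [10, 11] split the variables, rather than the samples, between the sites.

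Our protocols use coding with side information [12], set reconciliation [13], and debiasing of precision matrix estimates [14]. Our converse starts from the rectangle arguments of [7, 15]. It handles the dependence among the $\binom p2$ empirical correlations by combining soft covering [16], the decoupling inequality of [17], and strong data processing [18, 19].

## 2. GRAPH MODEL

Let $\mathcal G_1$ and $\mathcal G_2$ be undirected graphs on $V=\{1,\dots,p\}$, each of maximum degree at most $d$. A cluster $V_c\subset V$ of size $\lfloor\zeta p\rfloor$ is known, where $\zeta\in(0,1)$ is fixed. Both graphs induce the same edge set $E$ on $V_c$, and $|E|\le k$. The remaining edges may be unrelated in the two graphs, so we measure only the recovery of $E$. Site $i\in\{1,2\}$ holds $n$ independent samples from a model on $\mathcal G_i$, and the two data sets are independent.

**Definition 1.** *In a $B$-bit protocol, the sites exchange at most $B$ bits in total, in any number of rounds and possibly using shared randomness. Site $i$ then computes an estimate $\hat E_i$ from its samples and the transcript. The protocol is one-way if only site 1 speaks.*

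## 3. PROBLEM FORMULATION

### 3.1. Ising Model

A sample at site $i$ takes the value $x\in\{-1,1\}^p$ with probability proportional to $\exp(\lambda\sum_{uv\in\mathcal G_i}x_ux_v)$, where each edge is counted once. Our converse uses only matchings, so the path restrictions of [1] can be added without changing the results.

### 3.2. Gaussian Model

A sample at site $i$ has law $N(0,\Theta_i^{-1})$. The off-diagonal support of $\Theta_i$ is $\mathcal G_i$, and every edge satisfies

$$|\Theta_i(u,v)|\ge\lambda\sqrt{\Theta_i(u,u)\Theta_i(v,v)}.$$

Nothing else is assumed. Edges may be strong, the matrices may be ill-conditioned, and a shared edge may have different weights and signs at the two sites.

### 3.3. Recovery Criteria

Site $i$ *succeeds* if $|E\Delta\hat E_i|<q$, so $q=1$ is exact recovery. As in the Ising criterion of [1], an error is declared only when neither estimate succeeds. Fix $\delta\in(0,1)$. Let $n_\leftrightarrow$ be the least $n$ for which some $B$-bit protocol has error probability at most $\delta$ throughout the class. Let $n_\to$ be the same quantity for one-way protocols.

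We let $p\to\infty$ and assume

$$d\lambda\to0,\quad \lambda^{-2}=p^{\nu+o(1)},\quad k=p^{\kappa+o(1)},\quad q=p^{\gamma+o(1)},\quad B+1=p^{c+o(1)},\tag{1}$$

with constants $\nu\ge0$, $0\le\gamma\le\kappa\le1$ and $0\le c<2$. Here $d\ge1$, and $q$ is an integer with

$$1\le q\le k_0/2,\qquad k_0\triangleq\min\{k,\lfloor|V_c|/4\rfloor\}.\tag{2}$$

Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

### 3.4. Comparison with Existing Works

Let $n_{\rm s}$ be the sample complexity when $B=0$. The saving considered in [1] is $D=2(n_{\rm s}-n)$, evaluated there on lower bounds for whole graphs. We evaluate it on the actual sample complexities for $E$, as a function of $B$.

## 4. MAIN RESULTS

Put $\bar c\triangleq\max\{c,\gamma\}$ and

$$a\triangleq\sqrt{2-\gamma},\quad b\triangleq\sqrt{\kappa-\gamma},\quad g\triangleq\sqrt{2-\bar c},\quad h\triangleq\sqrt{(\kappa-\bar c)_+},\quad \sigma_0\triangleq\frac{a+b}{\sqrt2}.$$

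### 4.1. Interactive Protocols

**Theorem 1.** *Assume (1) and (2). In both the Ising and the Gaussian class, $n_\leftrightarrow=(2\sigma_\leftrightarrow^2+o(1))\lambda^{-2}\log p$, where*

$$\sigma_\leftrightarrow=\begin{cases}\max\{g+h,\;g+b/\sqrt2,\;\sigma_0\},&c<1+\nu,\\ \sigma_0,&c>1+\nu.\end{cases}$$

*Above this threshold by any fixed factor, three messages suffice for both sites to succeed with probability tending to one. Below it by any fixed factor, the worst-case error probability of every protocol tends to one.*

In particular, $n_{\rm s}\sim2(a+b)^2\lambda^{-2}\log p$, and unlimited communication halves it. For $c<1+\nu$ there are four regimes.

1. $c\le\gamma$: Communication gives no first-order gain, and $D=o(n_{\rm s})$.

2. $\gamma<c\le(\kappa+\gamma)/2$: The threshold is $g+h$. This is the threshold at which one site alone makes about $B$ errors. By Lemma 2 below, a partner who knew $E$ could do no better.

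3. $(\kappa+\gamma)/2<c<1+\gamma/2$: The threshold is $g+b/\sqrt2$. Some edges have only moderate evidence at both sites, and locating them resembles computing a set intersection.

4. $c\ge1+\gamma/2$: The full gain $D\sim n_{\rm s}$ is attained.

To first order in the exponent, the price of the full gain is therefore

$$\min\{p\sqrt q,\;p/\lambda^2\}\ \text{bits}.$$

This price does not depend on $k$, and tolerating more errors can raise it. If $\nu<\gamma/2$, essentially nothing cheaper than sending the data attains the full gain, and the threshold jumps at $c=1+\nu$.

### 4.2. One-Way Protocols

Define

$$w\triangleq\max\{s:\ (s-g)_+^2+(s-a)_+^2\le b^2\}.$$

Explicitly, $w=g+b$ if $g+b\le a$, and $w=\frac12\big(a+g+\sqrt{2b^2-(a-g)^2}\big)$ otherwise.

**Theorem 2.** *Assume (1) and (2). In both classes, $n_\to=(2\sigma_\to^2+o(1))\lambda^{-2}\log p$, where*

$$\sigma_\to=\begin{cases}\max\{g+h,\;w,\;\sigma_0\},&c<1+\nu,\\ \sigma_0,&c>1+\nu.\end{cases}$$

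*Above this threshold by any fixed factor, site 2 can succeed with probability tending to one. Below it by any fixed factor, the worst-case error probability of every one-way protocol tends to one.*

Two cases illustrate the role of interaction.

1. $\gamma=\kappa$: Here $b=0$ and $w=g$, so interaction gives no first-order advantage. This case includes tolerating a constant fraction of errors.

2. $\gamma=0$, $\kappa=1$, $\nu\ge1/2$: For exact recovery, the full gain needs $c\approx1.436$ one-way, against $c=1$ with interaction. The limiting gains are as follows.

| $c$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.44 |
|---|---|---|---|---|---|---|---|
| $n_{\rm s}/n_\leftrightarrow$ | 1 | 1.22 | 1.56 | 1.75 | 2 | 2 | 2 |
| $n_{\rm s}/n_\to$ | 1 | 1.22 | 1.43 | 1.52 | 1.64 | 1.82 | 2 |

In the proofs, $n=\lceil2s^2\lambda^{-2}\log p\rceil$ for a fixed $s>0$, and $\epsilon>0$ is a sufficiently small constant. Since samples can be discarded, it suffices to consider $s$ close to the threshold on either side.

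## 5. PROOF OF SUFFICIENCY

### 5.1. Local Scores

**Lemma 1.** *Site $i$ can assign to each pair $e\subset V_c$ a score $T_e^i\in[0,s+2]$ that is a multiple of $1/\lceil\log p\rceil$. Conditionally on a pilot subsample, which is good with probability $1-o(1)$, the scores satisfy*

$$\mathbb P[T^i_e\ge t]\le p^{-t^2+o(1)}\ \ (e\notin E),\qquad \mathbb P[T^i_e\le t]\le p^{-(s-t)_+^2+o(1)}\ \ (e\in E),\tag{3}$$

*uniformly over the class, the pairs, and $t\ge0$. With probability $1-o(1)$, all scores of a site can be conveyed to accuracy $o(1)$ in $O(np\log(np))$ bits.*

*Proof.* We construct a statistic $Z_e$. The score is $|Z_e|$, clipped at $s+2$ and rounded down. Let $X_1,\dots,X_n$ be the samples of the site.

*Ising model.* No pilot is needed. Set $Z_{uv}=\sum_jX_j(u)X_j(v)/\sqrt{2n\log p}$. By Griffiths' inequalities [20], all correlations are nonnegative, and those of edges are at least $\tanh\lambda$. By Fisher's bound [21], a correlation is at most the sum of $(\tanh\lambda)^{\rm length}$ over the self-avoiding paths joining the two nodes. For a non-edge, this is at most $\sum_{l\ge2}d^{l-1}\lambda^l=o(\lambda)$.

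Hence $\mathbb EZ_e\ge s-o(1)$ for edges, and $\mathbb EZ_e=o(1)$ for non-edges. Hoeffding's inequality gives $\mathbb P[|Z_e-\mathbb EZ_e|\ge z]\le2p^{-z^2}$, which proves (3). The data occupy $np$ bits.

*Gaussian model.* Write $\Sigma=\Theta^{-1}$ and $\langle z,z'\rangle=z^\top\Sigma z'$, with associated norm $\|\cdot\|$. Let $\theta_u$ be column $u$ of $\Theta$ divided by $\sqrt{\Theta(u,u)}$. Then

$$\|\theta_u\|=1,\qquad \langle\theta_u,z\rangle=\frac{z(u)}{\sqrt{\Theta(u,u)}},\qquad \rho_{uv}\triangleq\langle\theta_u,\theta_v\rangle=\frac{\Theta(u,v)}{\sqrt{\Theta(u,u)\Theta(v,v)}}.$$

Use $n_0=\lceil n\sqrt{d\lambda}\rceil=o(n)$ pilot samples, with empirical second-moment matrix $\hat\Sigma$. The singular values of an $n_0\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt{n_0}$, except with probability $2e^{-x^2/2}$ [22]. A union bound over supports shows that, with probability $1-o(1)$,

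$$|z^\top(\hat\Sigma-\Sigma)z'|\le\omega\|z\|\|z'\|\tag{4}$$

whenever $z$ and $z'$ are supported on a common set of at most $2d+1$ nodes. Here $\omega^2=O(d\log p/n_0)=o(\lambda)$. Call such a pilot good.

Minimize $z^\top\hat\Sigma z$ over vectors with $z(u)=1$ and at most $d$ other nonzero entries. Let $\hat\theta_u$ be the positive multiple of the minimizer that satisfies $\hat\theta_u^\top\hat\Sigma\hat\theta_u=1$. Another positive multiple has the form $\theta_u+z$ with $z(u)=0$, so that $\langle\theta_u,z\rangle=0$. Optimality and (4) give

$$(1-\omega)\|z\|^2\le z^\top\hat\Sigma z\le-2\theta_u^\top\hat\Sigma z\le2\omega\|z\|.$$

Thus $\|z\|=O(\omega)$ and $\hat\theta_u=(1+O(\omega))(\theta_u+z)$. It follows that $\|\hat\theta_u-\theta_u\|=O(\omega)$ and

$$\hat\theta_v(u)/\hat\theta_u(u)=(1+O(\omega))\langle\theta_u,\hat\theta_v\rangle.$$

Using the remaining $n_1=n-n_0$ samples, define

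$$Z_{uv}=\sqrt{\frac n{2\log p}}\left[\frac{\hat\theta_v(u)}{\hat\theta_u(u)}+\frac{\hat\theta_u(v)}{\hat\theta_v(v)}-\frac1{n_1}\sum_j(\hat\theta_u^\top X_j)(\hat\theta_v^\top X_j)\right].$$

Given the pilot, the bracket has mean

$$\rho_{uv}-\langle\hat\theta_u-\theta_u,\hat\theta_v-\theta_v\rangle+O(\omega|\rho_{uv}|+\omega^2)=(1+o(1))\rho_{uv}+o(\lambda).$$

Each summand has variance $1+\rho_{uv}^2+o(1)$ and bounded subexponential norm. Since $\log p=o(n_1)$, Bernstein's inequality gives, for bounded $x\ge0$,

$$\mathbb P[|Z_e-\mathbb EZ_e|\ge x]\le p^{-x^2/(1+\rho_e^2)+o(1)}.$$

This proves (3) for non-edges and for edges with $|\rho_e|\le3\lambda$. For a stronger edge, $|\mathbb EZ_e|\ge3s-o(1)$. Then $\mathbb P[T_e\le s]\le p^{-2s^2+o(1)}$, which also implies (3).

Finally, $Z$ is determined by the $pn_1$ numbers $\hat\theta_u^\top X_j$ and at most $pd$ nonzero ratios. With probability $1-o(1)$, all of these are at most $np$ in absolute value. Sending them to precision $(np)^{-3}$ changes each $Z_e$ by $o(1)$. ∎

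From now on, condition on good pilots. By Markov's inequality, an estimate with $o(q)$ expected errors succeeds with probability tending to one.

Put $\tau=\sqrt2(a+\epsilon)$, and call the rule $T_e^1+T_e^2>\tau$ the *pooled test*. Sum (3) over the $O(\log p)$ values of $T_e^1$ and use the independence of the sites. For $s>\sigma_0$, the expected number of pairs on which the pooled test errs is at most

$$p^{2-(a+\epsilon)^2+o(1)}+p^{\kappa-(\sqrt2s-a-\epsilon)^2+o(1)}=o(q).\tag{5}$$

This remains true when the scores are perturbed by $o(1)$.

If $c>1+\nu$, all scores can be sent, and (5) proves sufficiency in both theorems. If $c<1+\nu$ and $c\le\gamma$, both thresholds equal $a+b$. Each site then outputs $\{e:T_e^i>a+\epsilon\}$, and (3) suffices.

It remains to treat $\gamma<c<1+\nu$. The thresholds are continuous in $c$ on this range. It is therefore enough to use $O(N\log p)$ bits, where $N=\lceil p^{c+\epsilon}\rceil$ and $\epsilon$ is arbitrarily small.

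We use set reconciliation in the following form. Greedily color all sets of pairs with at most $p^{4N}$ colors, so that distinct sets at edit distance at most $2N$ get different colors. The color of a set then determines it for a receiver who holds any set within distance $N$. The protocols abort if a set to be listed, or a difference to be reconciled, has more than $N$ elements.

### 5.2. The Interactive Protocol

Let $s>\sigma_\leftrightarrow$ and $t=s-\max\{h,b/\sqrt2\}-\epsilon$. Then $t>g$. We also have $\sqrt2t>a$. If $h\le b/\sqrt2$, this follows from $s>\sigma_0$. Otherwise $c<\kappa\le1$, so $t>g>1$.

Let $A_i=\{e:T_e^i>t\}$. By (3),

$$\mathbb E|A_i\Delta E|\le p^{2-g^2+o(1)}+p^{\kappa-h^2+o(1)}\le p^{c+o(1)}.\tag{6}$$

Hence $|A_1\Delta A_2|\le N$ with probability tending to one.

Site 1 sends the color of $A_1$. Site 2 decodes $A_1$ and returns $A_1\Delta A_2$, together with its own scores on that set. Site 1 replies with its scores on the same set. Both sites output $A_1\cap A_2$ and the pairs of $A_1\Delta A_2$ that pass the pooled test.

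Apart from the errors counted in (5), an error is either a non-edge in both lists or an edge in neither. The expected number of these is at most

$$p^{2-2t^2+o(1)}+p^{\kappa-2(s-t)^2+o(1)}=o(q).$$

### 5.3. The One-Way Protocol

Let $s>\sigma_\to$ and $A_i=\{e:T^i_e>g\}$. Put $A'=\{e:T_e^1>s-h\}\subseteq A_1$ if $h>0$, and $A'=\emptyset$ if $h=0$. The bound (6) holds for $|A_i\Delta E|$ and also for $|A_1\setminus A'|$.

Site 1 sends the color of $A_1$ and lists $A_1\setminus A'$ with its scores. Site 2 thereby learns both $A_1$ and $A'$. It accepts $e$ in any of the following cases:

- $T_e^2>a+\epsilon$;
- $e\in A_1\setminus A'$ and $e$ passes the pooled test;
- $e\in A'$ and $T_e^2>s-b-\epsilon$.

A missed edge fails the pooled test, or has $T_e^2\le s-b-\epsilon$, or has both $T_e^1\le g$ and $T_e^2\le a+\epsilon$. Each kind has expected count $o(q)$, the last because $s>w$.

The first two rules accept $o(q)$ non-edges in expectation. For the third, it suffices to show that, when $h>0$,

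$$(s-h)^2+(s-b)^2>a^2=g^2+b^2-h^2.\tag{7}$$

This is immediate if $s-h>a$. Otherwise $(s-a)_+\le h$, and $s>w$ gives $(s-g)^2>b^2-h^2$. Since $b\le1<g<s$, we obtain $(s-b)^2>b^2-h^2$. Adding $(s-h)^2>g^2$ proves (7). ∎

## 6. PROOF OF NECESSITY

### 6.1. The Ensemble

Choose disjoint sets $U,W\subset V_c$, each of size $2\lfloor|V_c|/4\rfloor$. Let both graphs equal a uniformly random matching $M=(e_1,\dots,e_{k_0})$ between $U$ and $W$. In the Gaussian class, take unit variances and correlation $\rho=\lambda$ on each edge. In the Ising class, the edge correlation is $\rho=\tanh\lambda$.

We show that, below the threshold, each site succeeds with probability $o(1)$ under this prior. By fixing the shared randomness, we may assume the protocol is deterministic.

The $n$ observations of a node at one site form a *column*. Its law $\mu$ is uniform on $\{-1,1\}^n$ or standard Gaussian. Two columns have *level* $t\in[0,s]$ if their rows are independent with correlation $r_t=\rho t/s$. Edges have level $s$, and non-edges have level $0$. Let $\phi_t(x,y)$ be the density of level $t$ relative to $\mu\otimes\mu$. It integrates to one in either argument.

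At level $t$, the contribution of one row to $\log\phi_{t'}$ has mean $r_tr_{t'}-r_{t'}^2/2+O(\lambda^3)$ and variance $O(\lambda^2)$. This follows by expanding $\log(1+r_{t'}xy)$ or the bivariate normal density. By Chebyshev's inequality, at level $t$,

$$\log_p\phi_{t'}\to2tt'-t'^2,\qquad\log_p(\phi_t/\phi_{t'})\to(t-t')^2\qquad\text{in probability}.\tag{8}$$

Consequently, an event whose probability tends to one at level $t$ has probability at least $p^{-(t-t')^2-o(1)}$ at level $t'$.

### 6.2. The Cost of Missing Information

**Lemma 2.** *If $h>0$ and $g<s<g+h$, each site succeeds with probability $o(1)$, even if the other site knows $M$.*

*Proof.* Since $h>0$, we have $g>1$. Choose $\max\{1,s-h\}<t<t'<g$. Set $\Lambda=p^{s(t+t')-s^2}$ and $J=\lceil p^{\bar c+\epsilon}\rceil$. Consider the data of one site.

By (8), the event $\phi_s\le\Lambda$ has probability tending to one at level $t$. Each edge therefore has this property with probability at least $p^{-(s-t)^2-o(1)}$, independently of the others. Since $\kappa-(s-t)^2>\bar c$, at least $J$ edges have it with probability tending to one.

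There are $m=\Theta(p)$ unmatched nodes in each of $U$ and $W$. Call a pair of them, one from each side, *heavy* if $\phi_s>\Lambda$ and $\phi_{t'}\ge p^{t'^2-\epsilon}$. By (8), a pair is heavy with probability $\pi\ge p^{-t'^2-o(1)}$. By Markov's inequality, this probability given either column is at most $\pi_+=p^{-t'^2+\epsilon}=o(1/m)$.

The number of heavy pairs has mean $m^2\pi\to\infty$ and variance at most $m^2\pi+2m^3\pi\pi_+=O(m^2\pi)$. The expected number of ways to choose two heavy pairs with a common node is at most $m^3\pi\pi_+=o(m^2\pi)$. Hence, with probability tending to one, there are at least $m^2\pi/2\ge J$ disjoint heavy pairs.

Given the site's data, the posterior of the unordered matching is proportional to $\prod_{e\in M}\phi_s(e)$. On the two events above, pair off the $J$ edges with the $J$ heavy pairs and swap any subset of them. This produces $2^J$ distinct matchings, each with posterior at least that of $M$. So $M$ has posterior at most $2^{-J}$.

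For fixed data, the site has at most $2^B$ possible outputs. Each is within distance $q$ of at most $p^{2q}$ matchings. The success probability is thus at most $o(1)+2^Bp^{2q}2^{-J}=o(1)$. ∎

### 6.3. Weak Edges Must Be Found

Fix a site, with estimate $\hat E$ and success probability $\beta$. Define $\mathcal L=\hat E\setminus\{e_2,\dots,e_{k_0}\}$ if this set has at most $q$ elements, and $\mathcal L=\emptyset$ otherwise. Let $\mathbb P'$ be the modified law in which $e_1$ has level $t_i$ at site $i$.

**Lemma 3.** *If $(s-t_1)^2+(s-t_2)^2<b^2$, or if $t_1=t_2=s$, then $\mathbb P'[e_1\in\mathcal L]\ge\beta/2-o(1)$.*

*Proof.* In the first case, let $L=p^{(s-t_1)^2+(s-t_2)^2+\epsilon}$, so that $qL=o(k_0)$. Let $\psi_j$ be the likelihood ratio of levels $(t_1,t_2)$ to levels $(s,s)$ on the columns of $e_j$, set to zero when it exceeds $L$. Under the original law, the $\psi_j$ are independent, with mean $1-o(1)$ by (8) and variance at most $L$. Their average $\bar\psi$ therefore tends to one in $L^1$.

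On success, fewer than $q$ edges are missed, and $e_1\in\hat E$ implies $e_1\in\mathcal L$. By exchangeability of the edges,

$$\mathbb P'[e_1\in\mathcal L]\ge\mathbb E\Big[\mathbf 1_{\rm success}\,\frac1{k_0}\sum_{j:\,e_j\in\hat E}\psi_j\Big]\ge\mathbb E\big[\mathbf 1_{\rm success}(\bar\psi-qL/k_0)\big]=\beta-o(1).$$

In the second case, use the same inequalities with $\psi_j=L=1$ and $q/k_0\le1/2$. ∎

### 6.4. The Cost of Finding a Weak Edge

Now fix $e_2,\dots,e_{k_0}$. They leave $m=\Theta(p)$ nodes uncovered in each of $U$ and $W$. Also fix the columns of all other nodes, at both sites. All bounds below are uniform in what has been fixed.

Site $i$ holds the remaining columns $X^i=(x_u^i)$ in $U$ and $Y^i=(y_v^i)$ in $W$. The edge $e_1$ is uniform over $m^2$ pairs. Let $\mathbb P_e$ denote $\mathbb P'$ given $e_1=e$, and let $\mathbb P_0$ make all these columns independent. Write $\Pi$ for the transcript. For $e=uv$, define

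$$\phi_e^i=\phi_{t_i}(x_u^i,y_v^i),\qquad\alpha_e^i=\mathbb E_0[\phi_e^i\mid\Pi,Y^i].$$

The next lemma shows that a short transcript cannot rule out a substantial fraction of the candidate pairs.

**Lemma 4.** *If $c<1+\nu$ and $t_i<g$, then $m^{-2}\sum_e\mathbb E_0(1-\alpha_e^i)_+\to0$.*

*Proof.* Work under $\mathbb P_0$ and drop the index $i$. Put $L=p^{t^2+\epsilon}$ and $\ell=\phi_t\mathbf 1\{\phi_t\le L\}$. By (8), $\eta\triangleq1-\int\ell\,d(\mu\otimes\mu)\to0$.

The columns $x_u$ are independent of each other and of $Y$. The mutual informations $I_u\triangleq I(x_u;\Pi,Y)$ therefore satisfy

$$\sum_uI_u\le I(X;\Pi\mid Y)\le B.\tag{9}$$

Fix $u$, and let $Q$ be the conditional law of $x_u$ given $(\Pi,Y)$. Then $\mathbb EQ=\mu$ and $\mathbb E\,{\rm KL}(Q\|\mu)=I_u$. Given $(\Pi,Y)$, draw $\xi=(\xi_1,\dots,\xi_R)$ independently from $Q$, where $R=\lceil Lp^\epsilon\rceil$. Define

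$$F_\xi(y)=\Big(1-\frac1R\sum_{j=1}^R\ell(\xi_j,y)\Big)_+\in[0,1].$$

Since $\ell\le\phi_t$, Jensen's inequality gives $\mathbb E(1-\alpha_{uv})_+\le\mathbb EF_\xi(y_v)$.

*Replacing $y_v$ by a fresh column.* Conditional independence of the $\xi_j$ gives $I(\xi;Y)\le RI_u$. For each fixed $\xi$, the average $m^{-1}\sum_vF_\xi(y_v)$ is subgaussian under the marginal law of $Y$, with variance proxy $1/(4m)$.

We use the decoupling inequality [17]: if $f(\xi,Y)$ has variance proxy $\varsigma^2$ for each fixed $\xi$, then replacing $Y$ by an independent copy changes $\mathbb Ef$ by at most $\sqrt{2\varsigma^2I(\xi;Y)}$. Hence

$$\frac1m\sum_v\mathbb EF_\xi(y_v)\le\mathbb E\int F_\xi\,d\mu+\sqrt{\frac{RI_u}{2m}}.\tag{10}$$

*Averaging over $\xi$.* Put $\bar\ell(y)=\int\ell(x,y)Q(dx)$ and $\bar\phi(y)=\int\phi_t(x,y)Q(dx)$. Given $Q$ and a fresh $y$, the average inside $F_\xi$ has mean $\bar\ell(y)$ and variance at most $L\bar\ell(y)/R$. Also, $\int\bar\ell\,d\mu\le1$ and $\mathbb E\int(\bar\phi-\bar\ell)\,d\mu=\eta$. Thus

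$$\mathbb E\int F_\xi\,d\mu\le\sqrt{L/R}+\eta+\mathbb E\int(1-\bar\phi)_+\,d\mu.\tag{11}$$

*Passing $Q$ through the noise.* The function $\bar\phi$ is the density, relative to $\mu$, of the output of the correlation-$r_t$ channel with input law $Q$. For every $n$, the strong data processing inequality states that

$${\rm KL}(\bar\phi\mu\,\|\,\mu)\le r_t^2\,{\rm KL}(Q\|\mu).$$

For binary columns, see [18]. For Gaussian columns, this is the entropy decay implied by the logarithmic Sobolev inequality [19]. Since $r_t\le\lambda$, Pinsker's inequality bounds the last term in (11) by $\sqrt{\lambda^2I_u/2}$.

Averaging over $u$ and using (9) and concavity, we obtain

$$\frac1{m^2}\sum_e\mathbb E(1-\alpha_e)_+\le\eta+p^{-\epsilon/2}+\sqrt{\frac{RB}{2m^2}}+\sqrt{\frac{\lambda^2B}{2m}}.$$

The third term vanishes because $t^2+c<2$. The fourth vanishes because $c<1+\nu$. ∎

**Lemma 5.** *For the list $\mathcal L$ of site 2, $\mathbb P'[e_1\in\mathcal L]\to0$ in each of the following cases:*

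*(a) $t_1^2+t_2^2<a^2$, with any budget;*

*(b) $c<1+\nu$ and $t_1,t_2<g$;*

*(c) $c<1+\nu$, $t_1<g$, $t_2<a$, and the protocol is one-way.*

*In cases (a) and (b), the same holds for site 1.*

*Proof.* We always have $\sum_e\mathbb P_0[e\in\mathcal L]\le q$. In case (a), (8) gives

$$\mathbb P_e[e\in\mathcal L]\le o(1)+p^{t_1^2+t_2^2+\epsilon}\,\mathbb P_0[e\in\mathcal L],$$

and the average over $e$ vanishes.

For (b) and (c), recall that each event $\{\Pi=\pi\}$ is the product of an event at site 1 and an event at site 2. Under $\mathbb P_0$, the two data sets are therefore conditionally independent given $\Pi$. It follows that, under $\mathbb P_e$ and relative to $\mathbb P_0$, the tuple $(\Pi,Y^1,Y^2)$ has density $\alpha_e^1\alpha_e^2$, and the tuple $(\Pi,Y^1,X^2,Y^2)$ has density $\alpha_e^1\phi_e^2$. The second tuple determines $\mathcal L$. With $L=p^{t_2^2+\epsilon}$, we get

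$$\mathbb P_e[e\in\mathcal L]\le\mathbb P_e[\alpha_e^1>2]+\mathbb P_e[\phi_e^2>L]+2L\,\mathbb P_0[e\in\mathcal L].$$

The second term vanishes by (8). The third vanishes on average over $e$, because $t_2<a$.

For the first term, $\mathbb E_0\alpha_e^1=1$ gives

$$\mathbb P_0[\alpha_e^1>2]\le\mathbb E_0(\alpha_e^1-1)_+=\mathbb E_0(1-\alpha_e^1)_+.$$

The total variation distance between the two laws of $(\Pi,Y^1,Y^2)$ equals $\mathbb E_0(1-\alpha_e^1\alpha_e^2)_+$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,

$$\mathbb P_e[\alpha_e^1>2]\le2\,\mathbb E_0(1-\alpha_e^1)_++\mathbb E_0(1-\alpha_e^2)_+.$$

In case (b), Lemma 4 applies to both terms. In case (c), it applies to the first, and $\alpha_e^2=1$ because $\Pi$ depends only on site 1. The claim for site 1 follows by symmetry. ∎

### 6.5. Completion of the Proofs

Whenever Lemmas 3 and 5 apply to the same levels, they force $\beta\to0$. The following choices cover the terms in the two thresholds.

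1. If $s<\sigma_0$, take $t_1=t_2=\min\{s,a/\sqrt2-\epsilon\}$ and use case (a).

2. If $c<1+\nu$ and $s<g+b/\sqrt2$, take $t_1=t_2=\min\{s,g-\epsilon\}$ and use case (b).

3. If $c<1+\nu$, $s<w$ and the protocol is one-way, take $t_1=\min\{s,g-\epsilon\}$ and $t_2=\min\{s,a-\epsilon\}$. Case (c) applies to site 2.

The term $g+h$ is covered by Lemma 2 when $h>0$, and by item 2 when $h=0$. This proves necessity in Theorem 1.

In a one-way protocol, site 1 receives nothing. By the case $B=0$ just proved, it succeeds with probability $o(1)$ for every $s<a+b$. Since $\sigma_\to\le a+b$, necessity in Theorem 2 follows. ∎

## 7. CONCLUSION

We have determined how communication is exchanged for samples when two sites learn their shared edges in Ising or Gaussian models with $d\lambda\to0$. Small budgets are limited by the information that a site lacks. Larger budgets are limited by the search for edges that look weak at both sites, and interaction can reduce the cost of this search polynomially. The boundary $c=1+\nu$ and the regime in which $d\lambda$ does not vanish are not settled here. We have also not addressed computation: the Gaussian scores use an exhaustive search over neighborhoods.

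## 8. REFERENCES

[1] S. Sihag and A. Tajer, "Sample complexity of joint structure learning," in *Proc. IEEE ICASSP*, 2019.

[2] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Trans. Information Theory*, vol. 58, no. 7, 2012.

[3] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," *IEEE Trans. Signal and Information Processing over Networks*, vol. 2, no. 4, 2016.

[4] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *Proc. IEEE ISIT*, 2010.

[5] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Proc. COLT*, 2020.

[6] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Annals of Statistics*, vol. 46, no. 5, 2018.

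[7] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. ACM STOC*, 2016.

[8] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[9] C. Amiraz, R. Krauthgamer, and B. Nadler, "Distributed sparse normal means estimation with sublinear communication," *Information and Inference*, 2022.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019.

[11] J. Y. Tan and G. Han, "Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model," arXiv:2606.07124, 2026.

[12] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Information Theory*, vol. 19, no. 4, 1973.

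[13] Y. Minsky, A. Trachtenberg, and R. Zippel, "Set reconciliation with nearly optimal communication complexity," *IEEE Trans. Information Theory*, vol. 49, no. 9, 2003.

[14] J. Janková and S. van de Geer, "Confidence intervals for high-dimensional inverse covariance estimation," *Electronic Journal of Statistics*, vol. 9, 2015.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.

[16] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Information Theory*, vol. 21, no. 2, 1975.

[17] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[18] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Annals of Probability*, vol. 4, no. 6, 1976.

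[19] L. Gross, "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, vol. 97, no. 4, 1975.

[20] R. B. Griffiths, "Correlations in Ising ferromagnets. I," *Journal of Mathematical Physics*, vol. 8, 1967.

[21] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Physical Review*, vol. 162, 1967.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, Elsevier, 2001.
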